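\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{Benign Overfitting in Fixed Dimension: Matching Bounds for
Multilayer ReLU Interpolants of Minimum Path Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a ReLU network of minimum norm can interpolate noisy labels and still be
consistent when the data distribution is fixed. The inputs are uniform on a sphere of any
fixed dimension $d\ge100$, the noise is Gaussian, and the target is any generalized Barron
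function or any $C^5$ function. The networks are fully connected, of unrestricted width and
of a suitable depth of order $\log\log n$. Along a set of sample sizes $n$ of logarithmic
density one, every interpolant of minimum path norm converges to the target in $L^1$. For
Barron targets the error bound holds simultaneously for all small regularization parameters,
zero included. The proof determines the path norm needed to memorize the noise up to a
factor $1+o(1)$, in terms of a localized Gaussian width of the networks with one layer fewer.
It then shows that every interpolant with non-vanishing test error exceeds this cost by a
constant factor.
\end{abstract}

\begin{IEEEkeywords}
Path regularization, Minimum norm interpolation, Benign overfitting, Multilayer neural
networks, Gaussian width
\end{IEEEkeywords}

\section{Introduction}

\subsection{Interpolating Networks and Their Generalization Theory}
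Large neural networks can fit noisy labels exactly and still predict well~\cite{zhang}.
Overfitting is called \emph{benign} when the excess test error of an interpolant tends to
zero, and \emph{tempered} when it stays bounded without vanishing~\cite{mallinar}. The usual
mathematical model of a trained interpolant is the one of least norm.

For this model the existing theory suggests a dichotomy. Benign overfitting occurs when the
dimension grows with the sample size~\cite{bartlett,koehler,kornowski}. When the dimension is
fixed, minimum norm interpolation is inconsistent for the classical kernels and Sobolev
norms~\cite{rakhlin,buchholz,karhadkar}, and for shallow univariate ReLU
networks~\cite{joshi,kornowski}. It is therefore natural to suspect that norm minimization
over ReLU networks needs a growing dimension in order to be consistent. We show that a slowly
growing depth can take its place.

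\subsection{Path Regularization and Its Vanishing Limit}
The path norm~\cite{neyshabur} is a rescaling-invariant measure of the size of a ReLU network.
E and Wojtowytsch~\cite{ew} identified the function spaces that it generates. Our starting
point is the work of Yu~\cite{yu} on least squares with a path norm penalty in multilayer
networks. That analysis requires the regularization parameter to dominate the dual norm of
the noise, so the estimator never fits the noise, and it leaves unregularized training open.
We study the same estimator as the regularization parameter goes to zero, where it becomes the
interpolant of minimum path norm. We use the setting of~\cite{yu} but none of its theorems.

\subsection{Our Contributions}
\begin{enumerate}
\item \textit{Consistency of minimum norm interpolation in fixed dimension}, along sample sizes
of logarithmic density one. To our knowledge no such result was known for ReLU networks, even
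along a subsequence. All layers are optimized, and the result covers every minimizer and every
near-minimizer.
\item \textit{The cost of memorizing noise, with its leading constant}, expressed through a
Gaussian width that does not involve the sample.
\item \textit{One error bound for all small regularization parameters.} The parameter enters
only through a shrinkage term, and it has no lower threshold.
\end{enumerate}

Sections~\ref{sec:rel}--\ref{sec:setup} give the background and the setting.
Section~\ref{sec:width} studies localized widths. Sections~\ref{sec:upper}
and~\ref{sec:lower} state the two matching bounds, and Section~\ref{sec:main} combines them.
Sections~\ref{sec:comp} and~\ref{sec:disc} discuss the result. All proofs are in
Section~\ref{sec:supp}.

\subsection{Main Results at a Glance}
Let $\xi\in\R^n$ be the noise, $L$ the depth and $\|\cdot\|_{W^L}$ the function space norm
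induced by the path norm. There is a deterministic $\Gamma=n^{1/2+o(1)}$, defined
in~\eqref{eq:Gamma}, such that the following hold with high probability for $n$ in a set of
logarithmic density one.

\textbf{(i) An upper bound} (Theorem~\ref{thm:upper}). The noise can be interpolated exactly
with path norm $(1+o(1))\Gamma$.

\textbf{(ii) A lower bound that involves the test error} (Theorem~\ref{thm:lower}). Every $f$
with $\|f\|_{W^L}\le3\Gamma$ and $\|f-\xi\|_n\le3$ satisfies
\[
\|f-\xi\|_n+\frac{\|f\|_{W^L}}{\Gamma}\ \ge\ 1+c\,\|f\|_1^3-o(1).
\]

\textbf{(iii) Benign overfitting} (Theorem~\ref{thm:main}). Let $\hat f_0$ be an interpolant of
minimum path norm and $f^*$ the target. By (i), the left side of (ii) is at most $1+o(1)$ for
$f=\hat f_0-f^*$. Hence $\|\hat f_0-f^*\|_1\to0$.

\textbf{The mechanism.} Informally, two neurons of the last hidden layer can multiply a small
signal, computed by the layers below, by a rapidly oscillating sign pattern. An average of such
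products fits the noise with spikes as narrow as the pattern. Narrower spikes require a smaller
signal. In a deep network, shrinking the signal typically costs almost none of its capacity to
correlate with noise. Wide spikes, which would spoil the prediction, therefore save almost no
norm.

\textbf{What is not claimed.} We do not prove convergence along all sample sizes. The depth must
lie in a specific range, the inputs are uniform on a sphere, and the bound $d\ge100$ is not
optimized. The result is asymptotic and says nothing at practical values of $n$. It concerns
global minimizers and not a training algorithm.

\section{Related Work}\label{sec:rel}
Bartlett, Long, Lugosi and Tsigler~\cite{bartlett} characterized benign overfitting for the
Euclidean norm in linear regression. Koehler, Zhou, Sutherland and Srebro~\cite{koehler} treated
general norms with Gaussian features. They combine a uniform convergence bound having a sharp
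constant with a sharp estimate of the minimum norm, and~\cite{zhou} extends this to nonzero
training error. We follow that strategy. Their main tool, the Gaussian minimax theorem, does not
apply to networks in fixed dimension. Recent work on general norms with non-Gaussian covariates
includes~\cite{kur,barzilai}.

For neural networks, benign overfitting has been proved in high dimensional classification
models~\cite{frei,kornowski}. In dimension one, shallow interpolants of minimum norm have
tempered $L^1$ risk and catastrophic $L^2$ risk~\cite{joshi}. Consistent interpolation in fixed
dimension is possible when localization is built into the method. Examples are singular
smoothing kernels~\cite{brt}, kernels and activations with an added spiky
component~\cite{haas}, and localized initialization of two-layer networks~\cite{park}.

Complexity bounds for deep function spaces appear in~\cite{neyshabur,ew,nakhleh}. We need bounds
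on localized complexities that match up to a factor $1+o(1)$, and we prove them here.

Several ingredients of our proof have known sources. A difference of two ReLUs acts as a gated
linear unit, as in the memorization results of~\cite{belm}. Our gates are a continuous form of
tabulation hashing~\cite{pt}. Lemma~\ref{lem:contr} adapts the proof of the Ledoux--Talagrand
contraction principle~\cite{lt} to asymmetric multipliers. We also use Barron's Fourier
argument~\cite{barron} and the representation of a ReLU network as a difference of convex
functions~\cite{znl}.

\section{Notation}
Let $\Sp$ be the unit sphere of $\R^{d+1}$, $P$ its uniform probability measure and $P_n$ the
empirical measure of the sample. We write $Pf=\int f\,dP$, and use $P$ and $P_n$ also for the
pairs $(x,\xi)$. The norms $\|f\|_p$ refer to $L^p(P)$, and $\|f\|_n^2=P_nf^2$. In empirical
expressions a function is identified with its vector of values on the sample. The Euclidean norm
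is $|\cdot|$. We put $\sigma(z)=\max(z,0)$, and $[z]_t$ is $z$ clipped to $[-t,t]$.

For $R\ge1$, let $\mathcal P_R$ be the space of polynomials of degree at most $R$ on $\Sp$. Its
dimension is $K_R\le CR^d$. An orthonormal basis defines a map $\Phi:\Sp\to\R^{K_R}$, and
$|\Phi(x)|^2=K_R$ by rotation invariance. We write $\Pi f=P(f\Phi)$, and $G$ denotes a standard
Gaussian vector.

The constants $C,c>0$ depend only on $d$ and on the number $\kappa$ of
Assumption~\ref{ass:depth}. The symbol $\Lambda$ stands for a quantity of the form $(\log n)^C$.
All three may change from line to line. ``With high probability'' means with probability tending
to one. Standard inequalities for Gaussian and empirical processes can be found
in~\cite{lt,blm}.

\begin{table}[h]
\centering
\caption{Recurring symbols.}
\begin{tabular}{@{}lll@{}}
\toprule
Symbol & Meaning & Defined in\\ \midrule
$B_l$, $B_l(r)$ & unit ball of depth $l$; its members bounded by $r$ & Section~\ref{sec:space}\\
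$L$, $\eps_n$, $\gamma_l$, $M$ & depth, accuracy, width exponent, slack factor & Section~\ref{sec:setup}\\
$\omega_l(r;R)$, $\omega_l(r)$ & population Gaussian widths & \eqref{eq:omega}\\
$w_l(r)$, $v_l(R)$ & empirical Gaussian widths & \eqref{eq:wv}\\
$\Gamma$ & cost of memorizing the noise & \eqref{eq:Gamma}\\
\bottomrule
\end{tabular}
\end{table}

\section{Multilayer Neural Spaces and Their Properties}\label{sec:space}
A network of depth $l$ has the form
$g(x;\theta)=a^\top\sigma(w^{l-1}\sigma(\cdots\sigma(w^1\tilde x)))$ with $\tilde x=(x,1)$. Its
widths are arbitrary and finite. Biases in later layers are supplied by constant neurons. As
in~\cite{yu}, the path norm is
\[
\nu(\theta)=\sum_{i_1,\dots,i_{l-1}}
\big|a_{i_{l-1}}w^{l-1}_{i_{l-1}i_{l-2}}\cdots w^2_{i_2i_1}\big|\,|w^1_{i_1}|,
\]
where $w^1_i$ is the $i$-th row of $w^1$. Following~\cite{ew}, define
\[
B_1=\{x\mapsto w\cdot\tilde x:|w|\le1\},\qquad
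B_l=\overline{\operatorname{conv}}\{\pm\sigma(g):g\in B_{l-1}\},
\]
with closure in $C(\Sp)$. The generalized Barron space $W^l$ is the normed space with unit ball
$B_l$. We put $B_l(r)=\{f\in B_l:\|f\|_\infty\le r\}$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] The set $B_l$ is compact, convex, symmetric and rotation invariant, and it contains
the constant $1$. Its members are $1$-Lipschitz and bounded by $\sqrt2$. For $l\ge2$ we have
$B_l\subset B_{l+1}$. Every network of depth $l$ with $\nu(\theta)\le1$ lies in $B_l$, and every
member of $B_l$ agrees with such a network on any given finite set.
\item[(b)] For points $x_i\in\Sp$, numbers $a_i$ and independent Rademacher or standard Gaussian
variables $e_i$, we have $\E\sup_{f\in B_l}\sum_ie_ia_if(x_i)\le2^l|a|$. The Gaussian width of
$B_l$ in $L^2(P)$ is at most $2^l$. For $0<r\le1$, the set $B_l$ has an $r$-net in the supremum
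norm whose cardinality has logarithm at most $C4^lr^{-2}\log^2(2/r)$.
\item[(c)] If $\|g\|_\infty\le A$ and $\phi\in C^2[-A,A]$, then
\[
\|\phi(g)\|_{W^{l+1}}\le|\phi(-A)|+\Big(|\phi'(-A)|+\int_{-A}^A|\phi''|\Big)\big(\|g\|_{W^l}+A\big).
\]
In particular, $q(x)=\cos(z\cdot x+b)$ satisfies $\|q\|_{W^2}\le C(1+|z|^2)$, and for $l\ge2$,
\begin{equation}\label{eq:product}
\|uq\|_{W^{l+1}}\le C\|u\|_{W^l}+C(1+|z|^2)\|u\|_\infty.
\end{equation}
\item[(d)] Let $0<h\le1$. If the points $x_1,\dots,x_n$ are at mutual distance at least $h$, then
every $e\in\R^n$ is interpolated by some $f$ with $\|f\|_{W^2}\le Ch^{-2}|e|$.
\item[(e)] For each $R\ge1$ there is a Markov operator $S_R$ with range in $\mathcal P_R$ such that
\[
\E\sup_{f\in B_l}P_n|f-S_Rf|\le CR^{-2}+C2^ln^{-1/2}
\]
for $n$ independent points drawn from $P$.
\end{enumerate}
\end{lemma}

\section{Problem Setup}\label{sec:setup}
\begin{assumption}\label{ass:data}
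The dimension $d\ge100$ is fixed. We observe $y_i=f^*(x_i)+\xi_i$ for $1\le i\le n$, where
$x_i\sim P$ and $\xi_i\sim N(0,1)$ are all independent.
\end{assumption}
Any other positive noise variance reduces to this one by scaling.

\begin{assumption}\label{ass:depth}
For a fixed $\kappa\in(\frac12,1)$, the depth is $L=\lceil\kappa\log\log n/\log(d/4)\rceil$.
\end{assumption}

Both assumptions are in force throughout. For $\lambda>0$, let
$\hat f_\lambda=g(\cdot;\hat\theta_\lambda)$, where $\hat\theta_\lambda$ is any minimizer of
\[
\frac1{2n}\sum_{i=1}^n\big(y_i-g(x_i;\theta)\big)^2+\lambda\,\nu(\theta)
\]
over networks of depth $L$ and arbitrary widths. For $\lambda=0$, let $\hat\theta_0$ be any
minimizer of $\nu(\theta)$ subject to $g(x_i;\theta)=y_i$ for all $i$. These minimizers exist
almost surely by Lemma~\ref{lem:basic}(a),(d). We set
\[
\eps_n=(\log n)^{1/2-\kappa},\qquad \gamma_l=(4/d)^{l-1},\qquad M=n^{\gamma_{L-1}}.
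\]
Then $\log M\asymp(\log n)^{1-\kappa}$. We will use repeatedly that
\[
C^L\le\Lambda,\qquad \Lambda=M^{o(1)},\qquad M=n^{o(1)},\qquad 1/\log n\le\eps_n .
\]

\section{Localized Widths of Multilayer Neural Spaces}\label{sec:width}
The capacity of small functions of depth $l$ to correlate with noise is measured by
\begin{equation}\label{eq:omega}
\omega_l(r;R)=\E\sup_{f\in B_l(r)}\langle G,\Pi f\rangle,\qquad
\omega_l(r)=\lim_{R\to\infty}\omega_l(r;R).
\end{equation}
These quantities are nondecreasing in $r$ and $R$, and at most $2^l$. For their empirical
versions, put $Z(f)=n^{-1/2}\sum_i\xi_if(x_i)$. Let $Q_R$ be the orthogonal projection of $\R^n$
onto the complement of the value vectors of $\mathcal P_R$. Define
\begin{equation}\label{eq:wv}
w_l(r)=\E\sup_{f\in B_l(r)}Z(f),\qquad v_l(R)=\E\sup_{f\in B_l}Z(Q_Rf).
\end{equation}
The next two statements hold for all $n$ and $l\ge2$. In the first, the exact coefficient
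$\frac12$ of $w_{l-1}$ is essential.

\begin{proposition}\label{prop:rec}
For $0<r\le1$ and $1\le R\le n^{1/4}$,
\begin{align}
w_l(r)&\le CrR^{d/2}+v_l(R),\label{eq:rec1}\\
v_l(R)&\le\tfrac12v_{l-1}(R)+\tfrac12w_{l-1}(r)+\frac{C^l\log(2/r)}{R\sqrt r}.\label{eq:rec2}
\end{align}
\end{proposition}

\begin{theorem}\label{thm:width}
Put $V_l(R)=C^l\log(2R)\,R^{-0.16\,d\gamma_l}$ with $C$ large enough. Let $0<r\le1$ and $R\ge1$.
\begin{enumerate}
\item[(i)] If $R\le n^{1/4}$, then $v_l(R)\le V_l(R)$.
\item[(ii)] We have $|w_l(r)-\omega_l(r;R)|\le v_l(R)+C2^lK_R^{3/2}n^{-1/2}$ and
$\omega_l(r)-\omega_l(r;R)\le V_l(R)$.
\item[(iii)] If $R\ge Cr^{-2/d}$, then
\[
\frac{r^{\gamma_l}}{C^l\log(2/r)}\le\omega_l(r;R)\le\omega_l(r)\le C^l\log(2/r)\,r^{0.32\gamma_l}.
\]
\end{enumerate}
\end{theorem}

Our candidate for the cost of memorizing the noise is
\begin{equation}\label{eq:Gamma}
\Gamma=\frac{2\sqrt n}{\omega},\qquad\text{where }\ \omega=\omega_{L-1}(n^{-2/d}).
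\end{equation}
By part (iii), $\log(\Gamma/\sqrt n)\asymp(\log n)^{1-\kappa}$. Our upper and lower bounds will
involve $\omega_{L-1}$ at radii slightly below and slightly above $n^{-2/d}$. Since
$\omega_{L-1}$ is monotone and decays very slowly, the two values usually agree.

\begin{definition}
A sample size $n$ is \emph{regular} if $L\ge4$ and
\[
\omega_{L-1}(M^{7}n^{-2/d})\le(1+\eps_n)\,\omega_{L-1}(M^{-7}n^{-2/d}).
\]
\end{definition}
Regularity is a deterministic property that depends only on $n$, $d$ and $\kappa$.

\begin{proposition}\label{prop:density}
The regular sample sizes have logarithmic density one. More precisely, for large $N$,
\[
\sum_{n\le N,\ n\text{ not regular}}\frac1n\le C\eps_N\log N .
\]
\end{proposition}

\section{Upper Bound on the Cost of Interpolation}\label{sec:upper}
\begin{theorem}\label{thm:upper}
With high probability as $n\to\infty$ through regular values, there is a function $g$ such that
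$g(x_i)=\xi_i$ for all $i$ and $\|g\|_{W^L}\le(1+C\eps_n)\Gamma$.
\end{theorem}

The construction rests on the identity
\begin{equation}\label{eq:gate}
\sigma(u+s)-\sigma(u-s)-s=\operatorname{sign}(s)\,[u]_{|s|}.
\end{equation}
The signal $u$ occurs twice, which accounts for the factor $2$ in~\eqref{eq:Gamma} and matches
the coefficient in~\eqref{eq:rec2}. The gate $s$ must have negligible norm, and its signs must be
nearly four-wise independent. The next lemma provides such gates.

\begin{lemma}\label{lem:gate}
For $0<h\le1$ there is a random continuous function $\varphi:\Sp\to\R$ with the following
properties, where $\chi=\operatorname{sign}(\cos\varphi)$.
\begin{enumerate}
\item[(a)] Always $\|\cos\varphi\|_{W^3}\le Ch^{-2}\log^2n$.
\item[(b)] For each $x$, the value $\varphi(x)$ is uniform modulo $2\pi$.
\item[(c)] If $x$ is at distance at least $h$ from each of $x',x'',x'''$, then for every
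measurable $H$ with $|H|\le1$,
\[
\big|\E\,\chi(x)H\big(\varphi(x'),\varphi(x''),\varphi(x''')\big)\big|\le n^{-6}.
\]
\end{enumerate}
\end{lemma}

\section{Lower Bound and the Generalization Error}\label{sec:lower}
\begin{theorem}\label{thm:lower}
With high probability as $n\to\infty$ through regular values, every $f$ with
$\|f\|_{W^L}\le3\Gamma$ and $\|f-\xi\|_n\le3$ satisfies
\begin{equation}\label{eq:lower}
c\,\|f\|_1^3\le\|f-\xi\|_n+\frac{\|f\|_{W^L}}{\Gamma}-1+C\eps_n .
\end{equation}
\end{theorem}

Symmetrization would put a factor $2$ in front of the norm, and the bound would then say nothing
about consistency. We avoid this loss by using a monotone loss function together with the
following lemma.

\begin{lemma}\label{lem:contr}
Let $T\subset\R^N$ be bounded, let $\phi_1,\dots,\phi_N$ be nondecreasing and $1$-Lipschitz, and
let $\delta_1,\dots,\delta_N$ be independent Bernoulli variables of mean $p$. Then
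\[
\E\sup_{t\in T}\sum_i(\delta_i-p)\phi_i(t_i)\le\E\sup_{t\in T}\sum_i(\delta_i-p)t_i .
\]
\end{lemma}

\section{Encompassing Results}\label{sec:main}
\begin{theorem}[Benign overfitting in fixed dimension]\label{thm:main}
Let Assumptions~\ref{ass:data} and~\ref{ass:depth} hold. Let $f^*\in W^{L_0}$ for some fixed
$L_0\ge2$, and put $m_*=\|f^*\|_{W^{L_0}}$. As $n\to\infty$ through the regular sample sizes,
which have logarithmic density one, the following hold with high probability.
\begin{enumerate}
\item[(a)] Simultaneously for all $\lambda\ge0$ with $\lambda m_*\le1$, and for all minimizers,
\[
\|\hat f_\lambda-f^*\|_1\le C(\eps_n+\lambda m_*)^{1/3}.
\]
In particular, every interpolant of minimum path norm has error at most
$C(\log n)^{-(2\kappa-1)/6}$.
\item[(b)] The minimum path norm satisfies $|\nu(\hat\theta_0)/\Gamma-1|\le C\eps_n$.
\item[(c)] For $0\le\eta\le1$, every interpolating network of depth $L$ with
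$\nu(\theta)\le(1+\eta)\nu(\hat\theta_0)$ satisfies
$\|g(\cdot;\theta)-f^*\|_1\le C(\eps_n+\eta)^{1/3}$.
\end{enumerate}
\end{theorem}

Convergence in $L^1$ implies that the excess risk over $f^*$ vanishes for every Lipschitz loss.
The same holds for the squared loss after clipping at a level $b\ge\|f^*\|_\infty$, because
$\|[f]_b-f^*\|_2^2\le2b\|f-f^*\|_1$. The target need not have finite path norm: five derivatives
suffice, however large $d$ is.

\begin{corollary}\label{cor:smooth}
If $f^*\in C^5(\Sp)$, then $\|\hat f_0-f^*\|_1\le C\eps_n^{1/3}$ for all minimizers, with high
probability as $n\to\infty$ through regular values.
\end{corollary}

\section{Comparison with Existing Results}\label{sec:comp}
The Rademacher bounds of~\cite{neyshabur,ew} control the generalization gap by a multiple of
$\nu(\theta)/\sqrt n$. By Theorem~\ref{thm:main}(b) this ratio diverges for every interpolant of
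depth $L$, so those bounds are vacuous here. The bounds of~\cite{yu} do not apply at $\lambda=0$.
Inequality~\eqref{eq:lower} plays the role of the optimistic rates of~\cite{koehler,zhou} for a
class whose features are not Gaussian.

The inconsistency theorems of~\cite{rakhlin,buchholz,joshi} bound the error away from zero for
all large $n$. Theorem~\ref{thm:main} shows that no such bound on the $L^1$ error can hold
uniformly in the depth for the path norm. The consistent interpolants of~\cite{haas} use a kernel
or an activation whose spikes are tuned to the sample size. Here the activation and the form of
the penalty are fixed, and only the depth changes with $n$.

\section{Discussion}\label{sec:disc}
\begin{enumerate}
\item Exceptional sample sizes arise only because we cannot exclude abrupt drops of the monotone
function $\omega_{L-1}$. Proving that all large $n$ are regular would give consistency along the
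full sequence.
\item The condition $\kappa>\frac12$ is used in Proposition~\ref{prop:density}. The condition
$\kappa<1$ makes $M$ dominate the logarithmic factors and makes $v_{L-1}$ negligible
in~\eqref{eq:rec2}. The case of unrestricted depth remains open.
\item Each layer multiplies $\gamma_l$ by $4/d$. This suggests that the theorem holds for all
$d\ge5$, which we have not proved. Non-uniform input distributions and the unclipped squared loss
are also open.
\end{enumerate}

\section{Supplementary Information}\label{sec:supp}

\subsection{Proofs for Section~\ref{sec:space}}
\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) The first assertions follow by induction, the Arzel\`a--Ascoli theorem and the identity
$\sigma\circ\sigma=\sigma$. By homogeneity, the networks of depth $l$ with $\nu\le1$ are the finite
convex combinations of the functions $\pm\sigma(g)$, where $g$ is such a network of depth $l-1$.
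The convex hull of a compact subset of $\R^n$ is compact. By induction, taking closures therefore
adds no value vectors on a finite set.

(b) For $l=1$ the first two bounds hold with $\sqrt2$ in place of $2^l$. Each further layer costs
a factor $2$ for the choice of sign, by the contraction principle or the Sudakov--Fernique
inequality. If $B_l$ shatters $v$ points with gap $t$, then $tv/2\le2^l\sqrt v$. Thus the
shattering dimension at scale $t$ is at most $4^{l+1}/t^2$.

Inequality (1.4) of Rudelson and Vershynin~\cite{rv} implies the following. A class bounded by $1$
on $m$ points has entropy at most $Cv\log^2(2m/t)$ at scale $t\le1$ in the supremum norm, where $v$
is its shattering dimension at scale $ct$. Apply this to $B_l/2$ on an $r/4$-net of $\Sp$ with
$m\le(C/r)^d$ points, and use the Lipschitz property.

(c) On $[-A,A]$ we have
\[
\phi(t)=\phi(-A)+\phi'(-A)\sigma(t+A)+\int_{-A}^A\phi''(b)\sigma(t-b)\,db .
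\]
This gives the first bound, and the choice $g(x)=z\cdot x$ gives the second. For
\eqref{eq:product}, take $A=\|u\|_\infty$ and write $uq=\phi(u+Aq)-\phi(u-Aq)$ with
$\phi(t)=t^2/(4A)$ on $[-2A,2A]$.

(d) Fix a smooth $\beta$ on $\R^{d+1}$ with $\beta(0)=1$ and support in the ball of radius $1/3$.
Put $g(y)=\sum_ie_i\beta(y-x_i/h)$ and $f(x)=g(x/h)$. The summands of $g$ have disjoint supports.
By Fourier inversion, (c) and the Cauchy--Schwarz inequality,
\[
\|f\|_{W^2}\le Ch^{-2}\int(1+|z|^2)|\hat g(z)|\,dz\le Ch^{-2}\|g\|_{H^{d+3}}\le Ch^{-2}|e| .
\]

(e) Let $S_R$ be the Jackson operator. Its kernel is proportional to
$(\sin(mt/2)/\sin(t/2))^{2d}$, where $t$ is the geodesic distance and $m=\lfloor R/d\rfloor+1$.
This symmetric Markov kernel is a polynomial of degree at most $R$ in $\cos t$, and under it $t^2$
has mean at most $C/R^2$. Its barycenter at $x$ is therefore $(1-\alpha)x$ with
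$0\le\alpha\le C/R^2$.

Let $p$ be convex and $1$-Lipschitz on $\R^{d+1}$. Jensen's inequality gives $S_Rp\ge p-\alpha$ on
$\Sp$. Since $P(S_Rp-p)=0$, we obtain $\|p-S_Rp\|_1\le2\alpha$. Every network with $\nu\le1$ is a
difference of two such functions, by induction and the identity $\sigma(p-q)=\max(p,q)-q$. Hence
$\|f-S_Rf\|_1\le4\alpha$ on $B_l$.

By Jensen's inequality, $S_RB_l$ obeys the same Rademacher bound as $B_l$ in (b). Symmetrization
and contraction now allow us to replace $P$ by $P_n$ at a cost of $C2^l/\sqrt n$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:width}}
A \emph{cell} of radius $r$ in $B_l$ is a set $\mathcal C=\{g\in B_l:\|g-g_0\|_\infty\le r\}$ with
$g_0\in B_l$. Since $\frac12(\mathcal C-\mathcal C)\subset B_l(r)$, for every fixed design we have
\begin{equation}\label{eq:cell}
\E_\xi\sup_{\mathcal C}Z=\tfrac12\,\E_\xi\sup_{\mathcal C-\mathcal C}Z\le\E_\xi\sup_{B_l(r)}Z .
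\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:rec}]
Write $Q=Q_R$. For $f\in B_l(r)$ we have $Z(f)-Z(Qf)\le r\,|\xi-Q\xi|$, and
$\E|\xi-Q\xi|\le\sqrt{K_R}$. This proves~\eqref{eq:rec1}.

Since $\sigma(g)=\frac12g+\frac12|g|$,
\[
v_l(R)\le\tfrac12v_{l-1}(R)+\tfrac12\,\E\sup_{g\in B_{l-1}}|X_g|,\qquad X_g=Z(Q|g|).
\]
Fix the design and put $\eta=\sup_{f\in B_l}P_n|f-S_Rf|$. For $g,g'\in B_{l-1}$, the function
$\Delta=|g|-|g'|$ lies in $4B_l$, and $QS_R\Delta=0$. The Gaussian increment $X_g-X_{g'}$ therefore
has variance
\begin{equation}\label{eq:incr}
\|Q\Delta\|_n^2\le\min\big\{\|\Delta\|_n^2,\ \|\Delta-S_R\Delta\|_n^2\big\}
\le\min\big\{\|g-g'\|_n^2,\ 8\eta\|g-g'\|_\infty\big\}.
\end{equation}

Let $\mathcal N$ be the $r$-net of $B_{l-1}$ from Lemma~\ref{lem:basic}(b). Chain from $X_0=0$
through the nets of radii $2^jr$, using the second bound in~\eqref{eq:incr}. The link at radius
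$\rho$ contributes at most $C\sqrt{\eta\rho}\cdot2^l\rho^{-1}\log(2/r)$. Summing the geometric
series gives
\[
\E_\xi\max_{g_0\in\mathcal N}|X_{g_0}|\le C2^l\log(2/r)\sqrt{\eta/r}.
\]

For each $g_0\in\mathcal N$ and each sign, consider the supremum of $\pm(X_g-X_{g_0})$ over the
cell of radius $r$ around $g_0$. By the first bound in~\eqref{eq:incr}, the Sudakov--Fernique
inequality and~\eqref{eq:cell}, its mean is at most $\E_\xi\sup_{B_{l-1}(r)}Z$. By the second bound
it is a $\sqrt{8\eta r}$-Lipschitz function of $\xi$. By Gaussian concentration, taking the
maximum of these $2|\mathcal N|$ variables adds at most
$C\sqrt{\eta r\log(2|\mathcal N|)}\le C2^l\log(2/r)\sqrt{\eta/r}$ to the bound on the mean.

Finally, average over the design. Lemma~\ref{lem:basic}(e) and $R\le n^{1/4}$ give
$\E\eta\le C2^lR^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
(i) Put $\tau_1=1$, and for $l\ge2$ put
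\[
\alpha_l=\frac{2\tau_{l-1}}{1+2\tau_{l-1}},\qquad \tau_l=\frac{\alpha_l}{d/2+\alpha_l}.
\]
Then $1/\tau_l=\frac d4(1/\tau_{l-1}+2)+1$, and so
\[
\frac1{\tau_l}=\frac{3d}{(d-4)\gamma_l}-\frac{2d+4}{d-4}.
\]
Both sequences decrease. For $d\ge100$ we get $\tau_l\ge0.32\gamma_l$ and
$\alpha_l\ge d\tau_l/2\ge0.16\,d\gamma_l$. We claim that
\begin{equation}\label{eq:induct}
v_l(R)\le C^l\log(2R)R^{-\alpha_l}\quad(1\le R\le n^{1/4}),\qquad
w_l(r)\le C^l\log(2/r)r^{\tau_l}\quad(n^{-1/2}\le r\le1).
\end{equation}
The induction starts from $v_1=0$ and $w_1(r)\le Cr$. For the step, first apply~\eqref{eq:rec2}
with $r=R^{-2/(1+2\tau_{l-1})}\ge n^{-1/2}$. Then apply~\eqref{eq:rec1} with
$R=r^{-1/(d/2+\alpha_l)}\le n^{1/4}$.

(ii) Write $K=K_R$ and $\Sigma=P_n\Phi\Phi^\top$. Given the design,
$Z(f)-Z(Q_Rf)=\langle G,\Pi_nf\rangle$, where $G$ is standard Gaussian and
$\Pi_nf=\Sigma^{-1/2}P_n(f\Phi)$. If $\Sigma$ is singular we use the pseudo-inverse and complete $G$
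by independent coordinates. We have $|\Pi_nf|\le\|f\|_n\le\sqrt2$ and
$\Sigma^{1/2}\Pi_nf=P_n(f\Phi)$. Hence
\[
|\Pi_nf-\Pi f|\le\sqrt2\,\|\Sigma-\Id\|_F+\sum_{k\le K}|(P_n-P)(f\Phi_k)| .
\]
The Frobenius norm has mean at most $K/\sqrt n$. By symmetrization and Lemma~\ref{lem:basic}(b),
the supremum over $B_l$ of each term of the sum has mean at most $2^{l+1}/\sqrt n$. Multiplying by
$\E|G|\le\sqrt K$ proves the first inequality.

Apply it with two degrees $R$ and $R'$ and let $n\to\infty$. By (i) this gives
$|\omega_l(r;R')-\omega_l(r;R)|\le V_l(R)+V_l(R')$. Letting $R'\to\infty$ proves the second
inequality.

(iii) The upper bound follows from~\eqref{eq:induct} and (ii), on letting $n$ and then $R$ tend to
infinity. For the lower bound, let $\bar x$ consist of the first $d$ coordinates of $x$. For $k$ a
power of two and $g\in\R^{k^d}$, put
\[
Y_g(x)=\sum_{j\in\{0,\dots,k-1\}^d}g_j\exp\big(2\pi\mathrm i\,d\,\langle j,\bar x\rangle\big).
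\]
The $W^l$ norm of a complex function means the sum of the norms of its real and imaginary parts.
For standard Gaussian $g$, let $D_l(k)=k^{-d}\,\E\|Y_g\|_{W^l}$. Lemma~\ref{lem:basic}(c) gives
$D_2(k)\le Ck^2$. A union bound over a fine grid gives $\E\|Y_g\|_\infty\le Ck^{d/2}\sqrt{\log2k}$.

Let $k'$ be the largest power of two not exceeding $k^{4/d}$. Split the frequencies into
$(k/k')^d$ cubes of side $k'$. The sum over each cube is a plane wave of frequency at most $Ck$
times a copy of the random polynomial with parameter $k'$. By~\eqref{eq:product},
\[
D_{l+1}(k)\le CD_l(k')+Ck^2(k')^{-d/2}\sqrt{\log2k}\le CD_l(k')+C\sqrt{\log2k}.
\]
By induction, $D_l(k)\le C^l\sqrt{\log2k}\;k^{d\gamma_l/2}$.

Now let $k$ be the smallest power of two with $k\ge r^{-2/d}$, and define the norm
$N(g)=\|Y_g\|_{W^l}+\|Y_g\|_\infty/r$. Then $\E N(g)\le C^l\log(2/r)\,k^dr^{-\gamma_l}$. The unit
ball of $N$ has Gaussian width at least
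\[
\E\frac{|g|^2}{N(g)}\ge\frac{(\E|g|)^2}{\E N(g)}\ge\frac{r^{\gamma_l}}{C^l\log(2/r)}.
\]
For $g$ in this ball, the real and imaginary parts of $Y_g$ lie in $B_l(r)$.

The density of $\bar x$ is bounded below on the period cube $[0,1/d]^d$, so $\|Y_g\|_2\ge c|g|$ by
Parseval's identity. If $R\ge Ck$, Taylor expansion of the exponentials shows that $Y_g$ is
uniformly within $e^{-R}k^{d/2}|g|$ of a polynomial of degree at most $R$. For $C$ large enough it
follows that $|\Pi Y_g|\ge c|g|$ for all $g$. By the Sudakov--Fernique inequality,
$2\omega_l(r;R)$ is at least $c$ times the width displayed above.
\end{proof}

We record what Theorem~\ref{thm:width} gives at depth $L-1$. Put $R_*=n^{13/d^2}$, so that
$K_{R_*}\le Cn^{13/d}\le Cn^{0.13}$. Part (iii) gives $\omega\ge M^{-2/d}/\Lambda$, while
$V_{L-1}(R)\le\Lambda M^{-2.08/d}$ for $R_*\le R\le n^{1/4}$. Hence, for large $n$,
\begin{gather}
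v_{L-1}(R)\le V_{L-1}(R)\le\omega/\log n\qquad(R_*\le R\le n^{1/4}),\label{eq:gap}\\
1/M\le\omega_{L-1}(r;R_*)\le\omega_{L-1}(r)\le\Lambda\qquad(n^{-5/d}\le r\le1).\label{eq:size}
\end{gather}
In particular, $\sqrt n/\Lambda\le\Gamma\le2M\sqrt n$.

\begin{proof}[Proof of Proposition~\ref{prop:density}]
Consider the $n$ with $\log n\in[U,2U]$, where $U$ is large. On this range $L$ takes at most two
values, and we fix one of them. The function $F(s)=-\log\omega_{L-1}(e^{-s})$ is nondecreasing. By
Theorem~\ref{thm:width}(iii), $|F|\le CU^{1-\kappa}$ on $[0,U]$. Choose
$\Delta\asymp U^{1-\kappa}$ such that $\Delta\ge7\log M+1$ throughout the range. Then
\[
\int_U^{2U+1}\big(F(2t/d+\Delta)-F(2t/d-\Delta)\big)\,dt\le C\Delta U^{1-\kappa}\le CU^{2-2\kappa}.
\]
If $n$ is not regular, the integrand is at least $cU^{1/2-\kappa}$ on $[\log n,\log(n+1)]$. The sum
of $1/n$ over the non-regular $n$ in the range is therefore at most $CU^{3/2-\kappa}$. Sum over
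dyadic $U\le\log N$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:upper}}
\begin{proof}[Proof of Lemma~\ref{lem:gate}]
Let $\beta$ be the trapezoid function that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside
$[-1,1]$. Put $J=\lceil9\log n\rceil$ and $\rho=ch$ with $c$ small. Take independent directions
$e_1,\dots,e_J\sim P$ and independent phases $U_{aj}$ uniform on $[0,2\pi]$, and define
\[
\varphi(x)=\sum_{a=1}^J\sum_{j\in\mathbb Z}U_{aj}\,\beta\Big(\frac{e_a\cdot x}{\rho}-j\Big).
\]
At most $CJ/h$ terms are nonzero on $\Sp$. Each is a combination of four ReLUs and has $W^2$ norm
at most $C/h$. Also $0\le\varphi\le4\pi J$. Lemma~\ref{lem:basic}(c) gives (a).

For every $a$, the phase $U_{aj}$ with $j$ nearest to $e_a\cdot x/\rho$ has coefficient exactly $1$
in $\varphi(x)$. This gives (b). If $|e_a\cdot(x-y)|>2\rho$ for all $y\in\{x',x'',x'''\}$, then this
phase has coefficient $0$ at the other three points. For small $c$ this event has probability at
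least $\frac12$, independently for each $a$. So, outside an event of probability
$2^{-J}\le n^{-6}$, the expectation in (c) vanishes conditionally on the directions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In this proof $\Phi$, $\Pi$ and $K$ refer to the degree $R_*$.

\emph{Step 1: two groups of points.} Put $h_1=n^{-1/d}/M$ and $h_2=n^{-2/d}/M$. Let $I_1$ be the set
of indices $j$ such that all other sample points are at distance at least $h_1$ from $x_j$. Let
$I_2$ be its complement. The expected sizes are $m_1=(1-o(1))n$ and $m_2\asymp nM^{-d}$, and both
are $n^{1-o(1)}$. With probability $1-O(M^{-d})$, all sample points are at mutual distance at least
$h_2$.

For $k=1,2$, put $\Sigma_k=\sum_{j\in I_k}\Phi(x_j)\Phi(x_j)^\top$. By rotation invariance,
$\E\Sigma_k=m_k\Id$. Moving one sample point changes the group of at most $C$ points, because a
ball of radius $h_1$ contains at most $C$ points at mutual distance at least $h_1$. The
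Efron--Stein inequality gives $\E\|\Sigma_k-m_k\Id\|_F^2\le CnK^2$. With high probability, therefore,
\[
\|\Sigma_k/m_k-\Id\|_F\le\delta,\qquad\text{where }\ \delta=K\sqrt n\log n/m_2=Kn^{-1/2+o(1)}.
\]

Fix a design with these properties. Steps 2--4 apply to either group, and we drop the index $k$.
Every $x_j$ with $j\in I$ is at distance at least $h$ from all other sample points. The vectors
$z_j=\Sigma^{-1/2}\Phi(x_j)$ satisfy
\begin{equation}\label{eq:z}
\sum_{j\in I}z_jz_j^\top=\Id,\qquad |z_j|^2\le\frac{2K}m,\qquad
\Big|z_j-\frac{\Phi(x_j)}{\sqrt m}\Big|\le\delta\sqrt{\frac Km}.
\end{equation}
Taking the trace of $\Sigma$ shows that $|I|\le2m$.

\emph{Step 2: the signal.} Put $r=h^2/M^3$, so that $r\ge n^{-5/d}$. For $G\in\R^K$, choose
measurably a maximizer $u_G\in B_{L-1}(r)$ of $\langle G,\Pi u\rangle$. Rotations of $\Sp$ act
orthogonally on $\mathcal P_{R_*}\cong\R^K$. The set $B_{L-1}(r)$ is convex, symmetric and rotation
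invariant. By averaging over rotations and over the sign, we may assume that $G\mapsto u_G$ is
equivariant and odd. For standard Gaussian $G$ and $t\ge0$, define
\[
b(x,t)=\E\big(G\,[u_G(x)]_t\big),\qquad a(t)=\langle\Phi(x),b(x,t)\rangle .
\]
Then $|b(x,t)|\le r\le1$. By equivariance, $a(t)$ does not depend on $x$. Integrating over $x$ gives
$a(t)=\E\langle G,\Pi[u_G]_t\rangle$. Hence $a(t)=\omega_{L-1}(r;R_*)$ for $t\ge r$. For all $t$ we
have $|a(t)|\le2^{L-1}$, by the Sudakov--Fernique inequality and Lemma~\ref{lem:basic}(b).

\emph{Step 3: the network.} Draw $\varphi$ from Lemma~\ref{lem:gate} at scale $h$, independently of
$\xi$, and put $s=M^2r\cos\varphi$. Then $\|s\|_{W^3}\le\Lambda/M$. For each $x$, the event
$|s(x)|<r$ has probability at most $M^{-2}$. By~\eqref{eq:size}, the number
$\bar a=\E_\varphi\,a(|s(x)|)$, which does not depend on $x$, satisfies
\[
\bar a\ge\omega_{L-1}(r;R_*)-2^LM^{-2}\ge(1-1/\log n)\,\omega_{L-1}(r;R_*).
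\]
Write $\chi_j=\chi(x_j)$ and define
\[
G_\varphi=\sum_{j\in I}\chi_j\xi_jz_j,\qquad
F(x)=\E_\varphi\Big(\chi(x)\,\big[u_{G_\varphi}(x)\big]_{|s(x)|}\Big),\qquad
f=\frac{\sqrt m}{\bar a}\,F .
\]
By~\eqref{eq:gate} and $L\ge4$, we have $\|F\|_{W^L}\le2+\Lambda/M$. Thus, for every $\xi$,
\begin{equation}\label{eq:cost}
\|f\|_{W^L}\le\Big(1+\frac C{\log n}\Big)\frac{2\sqrt m}{\omega_{L-1}(r;R_*)}.
\end{equation}

\emph{Step 4: its values on the sample.} Fix $i\le n$ and expand $F(x_i)$ in Hermite polynomials of
$\xi$. Only odd degrees occur. For fixed $\varphi$, the vector $G_\varphi$ is standard Gaussian
by~\eqref{eq:z}, and $\E(\xi_j\mid G_\varphi)=\chi_j\langle z_j,G_\varphi\rangle$ for $j\in I$. The
part of degree one is therefore $\sum_{j\in I}c_{ij}\xi_j$, with
\[
c_{ij}=\E_\varphi\Big(\chi_i\chi_j\big\langle z_j,\,b(x_i,|s(x_i)|)\big\rangle\Big).
\]
For $j\ne i$, Lemma~\ref{lem:gate}(c) gives $|c_{ij}|\le n^{-6}$. For $i\in I$,
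\eqref{eq:z} gives $|c_{ii}-\bar a/\sqrt m|\le\delta\sqrt{K/m}$.

For the higher degrees, let $\varphi'$ be an independent copy of $\varphi$. Given both, the vectors
$G_\varphi$ and $G_{\varphi'}$ are jointly Gaussian with cross-covariance
$A=\sum_{j\in I}\chi_j\chi'_jz_jz_j^\top$. Functions of these two vectors that contain only Hermite
degrees at least $3$ have correlation at most $\|A\|_{\mathrm{op}}^3$ in absolute value. Indeed, on
degree $p$ the covariance is given by $A^{\otimes p}$, and $\|A\|_{\mathrm{op}}\le1$. Since
$|u_G|\le1$, the part of $F(x_i)$ of degree at least $3$ has variance at most $\E\|A\|_F^3$. Now
\[
\E\|A\|_F^4=\sum_{j_1,\dots,j_4\in I}\big(\E\,\chi_{j_1}\chi_{j_2}\chi_{j_3}\chi_{j_4}\big)^2
\langle z_{j_1},z_{j_2}\rangle^2\langle z_{j_3},z_{j_4}\rangle^2 .
\]
In all but at most $3|I|^2$ of the quadruples some index occurs exactly once, and
Lemma~\ref{lem:gate}(c) applies. Hence
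$\E\|A\|_F^4\le(2K/m)^4(3|I|^2+n^{-8})\le CK^4/m^2$, and $\E\|A\|_F^3\le CK^3m^{-3/2}$.

Combining the two parts and using $\bar a\ge1/(2M)$, we obtain
\begin{equation}\label{eq:resid}
\E_\xi\big(f(x_i)-\xi_i\mathbf 1_{\{i\in I\}}\big)^2
\le CM^2\big(n^{-10}+\delta^2K+K^3m^{-1/2}\big)\le K^3n^{-1/2+o(1)}.
\end{equation}

\emph{Step 5: exact interpolation.} Let $f_1$ and $f_2$ be the functions built for the two groups.
For the first group, $r=M^{-5}n^{-2/d}$. Regularity, Theorem~\ref{thm:width}(ii) and~\eqref{eq:gap}
give $\omega_{L-1}(r;R_*)\ge(1-C\eps_n)\omega$. So $\|f_1\|_{W^L}\le(1+C\eps_n)\Gamma$
by~\eqref{eq:cost}. For the second group, \eqref{eq:size} and~\eqref{eq:cost} give
$\|f_2\|_{W^L}\le CM^{1-d/2}\sqrt n\le\Gamma/\log n$.

By~\eqref{eq:resid} and Markov's inequality, the residual vector $e=\xi-f_1-f_2$ has
$|e|\le K^{3/2}n^{1/4+o(1)}$ with high probability. By Lemma~\ref{lem:basic}(d), it is interpolated
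by some $f_3$ with
\[
\|f_3\|_{W^2}\le Ch_2^{-2}|e|\le n^{1/4+23.5/d+o(1)}\le n^{0.49}\le\Gamma/\log n .
\]
The function $g=f_1+f_2+f_3$ has the required properties.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lower}}
\begin{proof}[Proof of Lemma~\ref{lem:contr}]
We replace the $\phi_i$ by the identity one at a time. Condition on all variables except
$\delta_i$, and let $A(t)$ be the sum of the other terms. The conditional expectation equals
\[
\sup_{t,t'\in T}\Big\{pA(t)+(1-p)A(t')+p(1-p)\big(\phi_i(t_i)-\phi_i(t_i')\big)\Big\}.
\]
If $t_i\ge t_i'$, replacing $\phi_i$ by the identity does not decrease the expression in braces. If
$t_i<t_i'$, the expression is at most $\sup_TA$. The supremum with $\phi_i$ replaced by the identity
is at least $\sup_TA$, as the choice $t=t'$ shows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the localized width at depth $L$.} Put
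\[
r_0=M^6n^{-1/2},\qquad R_0=(n/M^{16})^{1/d},\qquad r_1=M^7n^{-2/d}.
\]
Then $r_0R_0^{d/2}=M^{-2}$ and $R_0\sqrt{r_1}\ge M^3$. Proposition~\ref{prop:rec} gives
\[
w_L(r_0)\le CM^{-2}+\tfrac12v_{L-1}(R_0)+\tfrac12w_{L-1}(r_1)+\Lambda M^{-3}.
\]
By Theorem~\ref{thm:width}(ii) with $R=R_*$ and by~\eqref{eq:gap}, we have
$w_{L-1}(r_1)\le\omega_{L-1}(r_1)+C\omega/\log n$. Regularity, \eqref{eq:gap} and~\eqref{eq:size}
now yield
\begin{equation}\label{eq:wL}
\frac{w_L(r_0)}{\sqrt n}\le(1+C\eps_n)\frac{\omega}{2\sqrt n}=\frac{1+C\eps_n}{\Gamma}.
\end{equation}

\emph{Step 2: a monotone loss.} Put $T=M^3$. For a single input $x$ and noise value $\xi$, define
\[
\ell_f(x,\xi)=\min\big\{\xi\,[f(x)]_T,\ \xi^2\big\}\,\mathbf 1_{\{|\xi|\le\log n\}}.
\]
Then $|\ell_f|\le M^4$. For fixed $\xi$, the value $\ell_f(x,\xi)$ is a nondecreasing $1$-Lipschitz
function of $\xi f(x)$. By symmetry of the noise, $P\ell_f=-P\psi([f]_T)$, where
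\[
\psi(t)=\E\big((\xi t-\xi^2)_+\mathbf 1_{\{|\xi|\le\log n\}}\big)\ge c\min\{|t|^3,|t|\}.
\]
The last inequality follows by integrating over
$0\le\xi\operatorname{sign}(t)\le\frac12\min\{|t|,1\}$.

With high probability $\max_i|\xi_i|\le\log n$ and $|\|\xi\|_n-1|\le1/\log n$. On this event
$\ell_f(x_i,\xi_i)\ge\xi_i^2-|\xi_i|\,|f(x_i)-\xi_i|$. Hence, whenever $\|f-\xi\|_n\le3$,
\begin{equation}\label{eq:loss}
P\psi([f]_T)\le(P_n-P)\ell_f+\|f-\xi\|_n-1+C/\log n .
\end{equation}

\emph{Step 3: one cell.} Let $\mathcal C$ be a cell of radius $r_0$ in $B_L$, and let
$0<b\le3\Gamma$. We claim that
\begin{equation}\label{eq:onecell}
\E\sup_{f\in b\mathcal C}(P_n-P)\ell_f\le\frac{b\,w_L(r_0)+CM^7}{\sqrt n}.
\end{equation}
Take $N>n$ independent pairs $(x_i,\xi_i)$ and independent Bernoulli variables $\delta_i$ of mean
$p=n/N$. The count $n'=\sum_i\delta_i$ satisfies $\E|n'-n|\le\sqrt n$. Let $f_0$ be the center of
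$b\mathcal C$. Apply Lemma~\ref{lem:contr} conditionally on the pairs, and subtract a term of mean
zero. This gives
\[
\E\sup_{f\in b\mathcal C}\sum_{i\le N}(\delta_i-p)\ell_f(x_i,\xi_i)
\le\E\sup_{f\in b\mathcal C}\sum_{i\le N}(\delta_i-p)\,\xi_i\,(f-f_0)(x_i).
\]

On the left, average over the pairs with $\delta_i=0$ by Jensen's inequality, and then replace $n'$
by $n$. The left side is thus at least
\[
n\,\E\sup_{f\in b\mathcal C}(P_n-P)\ell_f-M^4(\sqrt n+2pn).
\]
On the right, separate the terms with $\delta_i$ from those with $p$, and again replace $n'$ by
$n$. By~\eqref{eq:cell} and Lemma~\ref{lem:basic}(b), the right side is at most
\[
b\sqrt n\,w_L(r_0)+br_0\sqrt n+pb\,2^L\sqrt N .
\]
Let $N\to\infty$. Since $br_0\le6M^7$, this proves~\eqref{eq:onecell}.

\emph{Step 4: all cells.} By Lemma~\ref{lem:basic}(b), $B_L$ is covered by at most
$\exp(\Lambda n/M^{12})$ cells of radius $r_0$. By McDiarmid's inequality, the supremum
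in~\eqref{eq:onecell} exceeds its mean by more than $1/M$ with probability at most
$\exp(-n/(2M^{10}))$. Take a union bound over the cells and over a grid of values of $b$ with mesh
at most $\Gamma/\log n$. Using~\eqref{eq:wL}, we find that with high probability
\[
(P_n-P)\ell_f\le\|f\|_{W^L}/\Gamma+C\eps_n\qquad\text{for all }f\in3\Gamma B_L .
\]
Together with~\eqref{eq:loss}, this bounds $P\psi([f]_T)$ by the right side of~\eqref{eq:lower},
which is at most $6$ for large $n$. The lower bound on $\psi$ and H\"older's inequality then
give~\eqref{eq:lower} with $\|[f]_T\|_1$ in place of $\|f\|_1$.

\emph{Step 5: removing the clipping.} Members of $3\Gamma B_L$ are bounded by $9M\sqrt n$. For each
$t=2^jT\le9M\sqrt n$ with $j\ge0$, take a $t/4$-net of $3\Gamma B_L$ in the supremum norm. By
Lemma~\ref{lem:basic}(b), we may assume that its cardinality has logarithm at most
$\Lambda M^2n/t^2$. Note that $M^2n/t^2\ge c$. By the multiplicative Chernoff bound and a union
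bound, with high probability
\[
P(|f_0|>3t/4)\le2P_n(|f_0|>3t/4)+\Lambda M^2/t^2
\]
for all these $t$ and all members $f_0$ of the corresponding net. Every $f$ in the theorem has
$\|f\|_n\le5$, and so
\[
P(|f|>t)\le2P_n(|f|>t/2)+\Lambda M^2/t^2\le\Lambda M^2/t^2 .
\]
Summing over $j$ gives $\|f-[f]_T\|_1\le\Lambda M^2/T=\Lambda/M\le\eps_n$. After adjusting the
constants, this proves~\eqref{eq:lower}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event where Theorems~\ref{thm:upper} and~\ref{thm:lower} hold and
$|\|\xi\|_n-1|\le1/\log n$. Let $g$ be the interpolant of $\xi$ from Theorem~\ref{thm:upper}, and let
$\Gamma'=(1+C\eps_n)\Gamma$ be the bound on its norm. We have
$\|f^*\|_{W^L}\le m_*\le\eps_n\Gamma$ for large $n$. By Lemma~\ref{lem:basic}(a), each function
$f^*+tg$ with $t\ge0$ agrees on the sample with a network of path norm at most $m_*+t\Gamma'$. The
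choice $t=1$ interpolates the data. Therefore
\begin{equation}\label{eq:budget}
\nu(\hat\theta_\lambda)\le m_*+\Gamma'\qquad\text{for all }\lambda\ge0 .
\end{equation}

Let $\theta$ be as in (c), and put $f=g(\cdot;\theta)-f^*$. Then $\|f-\xi\|_n=0$ and
$\|f\|_{W^L}\le(1+\eta+C\eps_n)\Gamma$. Inequality~\eqref{eq:lower} gives (c), and hence (a) for
$\lambda=0$. Since the left side of~\eqref{eq:lower} is nonnegative, it also gives
$\nu(\hat\theta_0)+m_*\ge(1-C\eps_n)\Gamma$. With~\eqref{eq:budget}, this proves (b).

Now let $\lambda>0$, and put $f=\hat f_\lambda-f^*$. Then $\|f-\xi\|_n$ is the root mean square
training error. Suppose first that $\nu(\hat\theta_\lambda)=m_*+t\Gamma'$ with $t\in[0,1]$.
Comparison with $f^*+tg$ gives $\|f-\xi\|_n\le(1-t)\|\xi\|_n$, while
$\|f\|_{W^L}\le2m_*+t\Gamma'$. The right side of~\eqref{eq:lower} is then at most $C\eps_n$.

Otherwise $\nu(\hat\theta_\lambda)<m_*$, so $\|f\|_{W^L}\le2m_*$. Comparison with $f^*$ gives
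$\|f-\xi\|_n^2\le\|\xi\|_n^2+2\lambda m_*$. The right side of~\eqref{eq:lower} is then at most
$C(\eps_n+\lambda m_*)$. This proves (a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Extend $f^*$ to a compactly supported $C^5$ function on $\R^{d+1}$. Let $f_n$ be obtained from it by
a smooth Fourier cutoff at frequency $R=n^{1/d}$. With implied constants depending on $f^*$, we have
$\|f^*-f_n\|_\infty=O(R^{-5})$. As in the proof of Lemma~\ref{lem:basic}(d),
\[
\|f_n\|_{W^2}\le CR^{(d+1)/2-3}\|f^*\|_{H^5}=O\big(n^{1/2-5/(2d)}\big).
\]
With high probability the sample points are at mutual distance at least $n^{-2/d}/M$. By
Lemma~\ref{lem:basic}(d), the values of $f^*-f_n$ can then be interpolated with norm
$O(M^2n^{1/2-1/d})$. Both norms are at most $\eps_n\Gamma$ for large $n$. Adding the function $g$ of
Theorem~\ref{thm:upper} shows that $\nu(\hat\theta_0)\le(1+C\eps_n)\Gamma$.

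The function $f=\hat f_0-f_n$ thus satisfies $\|f\|_{W^L}\le(1+C\eps_n)\Gamma$ and
$\|f-\xi\|_n=O(n^{-5/d})$. Apply~\eqref{eq:lower} and the triangle inequality.
\end{proof}

\end{document}
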